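\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf\em Proof:}}{\hfill$\Box$\bigskip}
\newcommand{\Isl}{\mbox{\sc Island}}
\newcommand{\ab}{\trianglelefteq}

\begin{document}

\title{Islands for CSPs with Constants:\\ A Trichotomy for Large Neighbourhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjunction of constraints is an island if local moves connect its
solutions. We classify the complexity of recognizing islands for every
finite set of constraint types, over any finite domain, that includes the
constants. A move may change up to $d$ variables, where $d$ is any fixed
number above a threshold that depends on the types. The problem is in P if
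the types cannot simulate Horn clauses, coNP-complete if they simulate Horn
clauses but not all clauses, and PSPACE-complete otherwise. The upper
bounds hold for every $d\geq1$. In the first two cases they come from exact
characterizations of islands.
\end{abstract}

\section{Background and Definitions}\label{back}

We first fix notation and state the algebraic theorems that we use. The
main result and its relation to earlier work are in Section~\ref{recog}.

\subsection{Constraint Types}

Let $D$ be a finite domain and $\Gamma$ a finite set of relations on $D$,
the {\em constraint types}. Throughout the paper $\Gamma$ is fixed and
{\em contains the constants}, that is, the unary relation $\{a\}$ for each
$a\in D$. In SAT these are the unit clauses.

A {\em formula} $C$ is a conjunction of constraints
$\rho(x_{i_1},\ldots,x_{i_r})$, with $\rho\in\Gamma$, over variables
$x_1,\ldots,x_n$. A variable may be repeated in a constraint. The solutions
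of $C$ form a set $sol(C)\subseteq D^n$. For $X\subseteq D^n$ we write
$\pi_i(X)=\{s_i\mid s\in X\}$. A relation is {\em definable} if it arises
from a formula, possibly with added equalities, by existentially
quantifying some of the variables.

All Boolean clauses are non-empty and mention no variable twice. A clause
is {\em Horn} if it has at most one positive literal. Let $B\subseteq D$
and let $\beta:B\to\{0,1\}$ be onto. The {\em lift} of a Boolean relation
$Q\subseteq\{0,1\}^r$ is
\[ \{(a_1,\ldots,a_r)\in B^r \mid (\beta(a_1),\ldots,\beta(a_r))\in Q\}. \]
We say that $\Gamma$ {\em simulates SAT} if, for some choice of $B$ and
$\beta$, the lift of every clause is definable. It {\em simulates Horn-SAT}
if, for some choice, the lift of every Horn clause is definable.

\subsection{Local Search}

A {\em neighbourhood} is a non-empty list of {\em blocks}
$V_1,\ldots,V_m\subseteq\{1,\ldots,n\}$. A {\em move} in a relation
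$R\subseteq D^n$, written $s\Rightarrow t$, is a pair $s,t\in R$ that agree
outside one of the blocks. The {\em $d$-flip} neighbourhood lists all sets
of size at most $d$.

Sequences of moves divide $R$ into {\em components}. Following Fang,
Kilani, Lee and Stuckey~\cite{FKLS}, we call $R$ an {\em island} if it has
at most one component. A formula $C$ is an island if $sol(C)$ is one.

Under the 1-flip neighbourhood, the components of the lift of $Q$ are the
lifts of the components of $Q$. Indeed, a coordinate can always be changed
to another value with the same image under $\beta$, and the remaining moves
correspond to flips in $Q$.

\subsection{Algebras}

A {\em polymorphism} is an operation $f:D^k\to D$ under which every
relation of $\Gamma$ is closed, where $f$ is applied to tuples coordinate
by coordinate. Because of the constants, $f(a,\ldots,a)=a$. We regard $D$
as an algebra whose operations are the polymorphisms. By an {\em algebra}
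we mean anything non-empty that is built from it by finite products,
subalgebras and quotients. The non-empty definable relations are exactly
the subalgebras of the powers $D^n$~\cite{BKKR,Geiger}.

A {\em congruence} is an equivalence relation preserved by the operations.
It is {\em proper} if it has at least two classes. Since
$f(a,\ldots,a)=a$, singletons and congruence classes are subalgebras. The
transitive closure of a union of congruences is a congruence.

A {\em polynomial} of a subalgebra $R\subseteq D^n$ is obtained from an
operation by substituting fixed elements of $R$ for some arguments. An
equivalence relation is a congruence if and only if all unary polynomials
preserve it. Polynomials also act coordinate by coordinate. For instance, a
unary polynomial has the form $e(s)=(e_1(s_1),\ldots,e_n(s_n))$.

A subalgebra $X$ of $Y$ {\em absorbs} $Y$, written $X\ab Y$, if some
operation takes a value in $X$ whenever all its arguments are in $Y$ and
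all but at most one are in $X$. We use the following standard rules
freely~\cite{BK}.
\begin{itemize}
\item The relation $\ab$ is transitive.
\item It is preserved by images and preimages under surjective
homomorphisms.
\item If $X\ab Y$ and a subalgebra $W$ of $Y$ meets $X$, then
$X\cap W\ab W$.
\end{itemize}
An algebra is {\em absorption-free} if no proper subalgebra absorbs it. By
transitivity, a minimal absorbing subalgebra is absorption-free.

\begin{fact}[Hobby and McKenzie]\label{tct}
Suppose $\Gamma$ does not simulate SAT. Let $R$ be a subalgebra of $D^n$
and $\mu$ a maximal proper congruence of $R$. There is a unary polynomial
$e$ with $e\circ e=e$ whose image $U$ meets at least two $\mu$-classes, and
for which one of the following holds.
\begin{itemize}
\item[(A)] $R/\mu$ is absorption-free, and some ternary polynomial $p$ maps
$U^3$ into $U$ and satisfies $p(u,v,v)=p(v,v,u)=u$ for all $u,v\in U$.
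\item[(B)] $|U|=2$.
\item[(C)] Some $u\in U$ is $\mu$-equivalent to no other element of $U$.
\end{itemize}
If $\Gamma$ does not simulate Horn-SAT, then (A) or (B) holds.
\end{fact}

This is a translation of results of tame congruence theory. The set $U$ is
a minimal set for the pair $\langle\mu,1_R\rangle$, and it is its own
unique trace because $1_R$ is the total relation. Case~(A) is type~{\bf 2},
case~(B) covers types~{\bf 3} and~{\bf 4}, and case~(C) is type~{\bf 5}
\cite[Theorem~2.8, Lemmas~4.15, 4.17 and~4.20]{HM}. In type~{\bf 2} the
quotient is abelian, and therefore absorption-free~\cite{BKS}. If
type~{\bf 1} occurs in any algebra, then some subalgebra $B$ of $D$ has a
two-element quotient on which all operations are projections. If
type~{\bf 5} occurs, there is such a quotient on which all operations are
conjunctions of some of their arguments~\cite{Val,Sz,LT}. Projections
preserve all clauses and conjunctions preserve Horn clauses. Hence $\Gamma$
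simulates SAT in the first case and Horn-SAT in the second.

The absence of type~{\bf 1} is equivalent to the existence of a Taylor
polymorphism~\cite[Chapter~9]{HM}, which is the hypothesis of the next two
results.

\begin{fact}[Bulatov~\cite{Bul}, Zhuk~\cite{Zhuk}]\label{csp}
If $\Gamma$ does not simulate SAT, then satisfiability of formulas is
decidable in polynomial time.
\end{fact}

\begin{fact}[Barto and Kozik~\cite{BK}]\label{abs}
Suppose $\Gamma$ does not simulate SAT, and let $S$ and $M$ be
absorption-free algebras.
\begin{itemize}
\item[(a)] If a subalgebra $T$ of $S\times M$ is connected as a bipartite
graph with sides $S$ and $M$, then $T=S\times M$.
\item[(b)] There is an operation $f$ such that, for all $a,b\in S$ and
every argument position $j$, some tuple over $S$ with $j$th entry $a$ is
mapped by $f$ to $b$.
\end{itemize}
\end{fact}

\section{Island Recognition}\label{recog}

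Local search can be confined to an island without cutting off any solution.
Fang et al.~\cite{FKLS} ask when a conjunction of constraints of different
types is an island. They give a sufficient condition for clauses and leave
an exact characterization open. We consider two decision problems.
\begin{itemize}
\item $\Isl_d(\Gamma)$: is a given formula an island under the $d$-flip
neighbourhood?
\item $\Isl(\Gamma)$: is a given formula an island under a given list of
blocks?
\end{itemize}
For fixed $d$ the first problem is a special case of the second.

\begin{theorem}\label{main}
Let $\Gamma$ be a finite set of relations on a finite domain that contains
the constants. There is a number $d_0$, depending on $\Gamma$, such that
$\Isl(\Gamma)$, and $\Isl_d(\Gamma)$ for each $d\geq d_0$, are
\begin{enumerate}
\item in {\rm P} if $\Gamma$ does not simulate Horn-SAT;
\item {\rm coNP}-complete if $\Gamma$ simulates Horn-SAT but not SAT;
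\item {\rm PSPACE}-complete if $\Gamma$ simulates SAT.
\end{enumerate}
The three upper bounds hold for every $d\geq1$. In case~3, $\Isl_d(\Gamma)$
is {\rm coNP}-hard for every $d\geq1$.
\end{theorem}
\begin{proof}
Combine Corollary~\ref{upper} in Section~\ref{sweep} with
Theorem~\ref{lower} in Section~\ref{hard}.
\end{proof}

The closest earlier result is the trichotomy for Boolean constraints with
constants and $d=1$. Gopalan, Kolaitis, Maneva and
Papadimitriou~\cite{GKMP} conjectured it and proved much of it. Makino,
Tamaki and Yamamoto~\cite{MTY} found the hardness of Horn formulas, and
Schwerdtfeger~\cite{Sch1} completed the classification. He names larger
domains and larger Hamming distances as directions for further
work~\cite[Section~6]{Sch2}.

For larger domains, Brice\~no, Bulatov, Dalmau and Larose~\cite{BBDL}
describe when {\em all} formulas have connected solution spaces.
Recognition has been studied for particular graph colouring
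constraints~\cite{CHJ,KLS}, and Kimura~\cite{Kim} uses partial
polymorphisms to study whether two given solutions are connected. We know
of no earlier classification of recognition over all finite domains. That
components are subalgebras was observed by Kimura and Suzuki~\cite{KS}. The
algebraic dividing lines are also known. Larose and Tesson~\cite{LT} use
the simulation of Horn-SAT to prove P-hardness of satisfiability. Our
contribution is to show that these lines govern islands.

\section{Move Graphs}\label{graphs}

We begin with a condition that looks at one variable at a time. The
{\em move graph} $G_i$ of $R$ has vertex set $\pi_i(R)$, and has an edge
between $s_i$ and $t_i$ for every move $s\Rightarrow t$ in $R$. If $R$ is
an island, every $G_i$ is connected. The converse is not obvious, since
consecutive edges of $G_i$ may come from unrelated solutions.

\begin{theorem}\label{local}
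Suppose $\Gamma$ does not simulate Horn-SAT. Under the 1-flip
neighbourhood, a non-empty definable relation is an island if and only if
all its move graphs are connected.
\end{theorem}
\begin{proof}
Suppose the relation is not an island. Lemma~\ref{cases} in the next
section applies with case~(A) or~(B), and gives a disconnected move graph.
\end{proof}

The theorem covers every $\Gamma$ with a Maltsev polymorphism, that is, one
with $f(x,y,y)=f(y,y,x)=x$. Such an operation cannot preserve the lift of
$\bar{x}_1\vee\bar{x}_2$. It also covers every $\Gamma$ with a $k$-ary
near-unanimity polymorphism, which cannot preserve the lift of
$\bar{x}_1\vee\cdots\vee\bar{x}_k$. Examples are linear equations of
bounded length over a finite abelian group, and constraints $x-y\leq c$
over an interval of integers.

Horn clauses defeat the condition. The formula
\begin{equation}\label{hornex}
(x_1\vee\bar{x}_2\vee\bar{x}_3)\wedge(\bar{x}_1\vee x_2\vee\bar{x}_3)
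\wedge(\bar{x}_1\vee\bar{x}_2\vee x_3)
\end{equation}
has the solutions $000$, $100$, $010$, $001$ and $111$. Each variable can
be flipped at $000$, but no single flip leaves $111$.

\section{Fences}\label{fences}

To detect the isolated solution of (\ref{hornex}) we must restrict several
variables at once. A {\em fence} of $R$ is a set
\[ T=R\cap(D_1\times\cdots\times D_n), \]
with each $D_i\subseteq D$ definable, such that $\emptyset\neq T\neq R$ and
no move leads from $T$ to $R\setminus T$. An island has no fence.

Let $R$ be a non-empty definable relation. For each block, agreement
outside the block is a congruence of $R$. Hence the relation $\theta$ of
lying in the same component is a congruence as well. If $R$ is not an
island, then $\theta$ is contained in a maximal proper congruence.

\begin{lemma}\label{unary}
If some move graph of a non-empty definable relation $R$ is disconnected,
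then $R$ has a fence.
\end{lemma}
\begin{proof}
Let $D_i$ be the vertex set of a component of a disconnected $G_i$, and let
$T=\{s\in R\mid s_i\in D_i\}$. Then $\emptyset\neq T\neq R$ and no move
leaves $T$. Moreover, $T$ is a class of the transitive closure of the union
of $\theta$ and the congruence ``$s_i=t_i$''. So $T$ is a subalgebra and
$D_i=\pi_i(T)$ is definable.
\end{proof}

\begin{lemma}\label{cases}
Suppose $\Gamma$ does not simulate SAT, and let $R$ be a definable relation
that is not an island. Apply Fact~\ref{tct} to a maximal proper congruence
$\mu\supseteq\theta$.
\begin{itemize}
\item In case (A), if the neighbourhood is 1-flip, some move graph is
disconnected.
\item In case (B), some move graph is disconnected.
\item In case (C), $R$ has a fence.
\end{itemize}
\end{lemma}
\begin{proof}
{\em Case (A).} Suppose all $G_i$ are connected. The map $e$ acts
coordinate by coordinate, so it takes moves in $R$ to moves in $U$. Hence
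all move graphs of $U$ are connected too.

Consider an edge between $a\neq b$ in the $i$th move graph of $U$. It comes
from $v,w\in U$ that differ only in coordinate $i$, with $v_i=a$ and
$w_i=b$. Let $u$ be any element of $U$ with $u_i=a$, and put
$u'=p(u,v,w)\in U$.
\begin{itemize}
\item In a coordinate $j\neq i$, $u'$ agrees with $p(u,v,v)=u$.
\item In coordinate $i$, $u'$ agrees with $p(v,v,w)=w$.
\end{itemize}
So the edge can be followed from every $u\in U$ with $u_i=a$. By
connectivity, we can replace $u_i$ by any value of $\pi_i(U)$ and stay in
$U$. Thus $U=\pi_1(U)\times\cdots\times\pi_n(U)$. This set lies in one
component of $R$, and hence in one $\mu$-class, which is a contradiction.

{\em Case (B).} Here $U=\{u,v\}$ with $u$ and $v$ in different
$\mu$-classes. Choose $i$ with $u_i\neq v_i$. If $s\Rightarrow t$, then
$e(s)$ and $e(t)$ are $\mu$-equivalent elements of $U$, so they are equal.
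Hence $e_i$ is constant on each component of $G_i$. Since
$e_i(u_i)=u_i\neq v_i=e_i(v_i)$, the graph $G_i$ is disconnected.

{\em Case (C).} Let $u$ be as in (C). For $s\in R$, let $\Phi(s)$ be the
set of unary polynomials $f$ with $e(f(s))=u$. The equivalence relation
$\Phi(s)=\Phi(t)$ is preserved by unary polynomials, so it is a congruence.
It contains $\mu$, because $u$ is the only element of $U$ in its
$\mu$-class. It is proper, because the identity belongs to $\Phi(u)$ but
not to $\Phi(v)$ for any other $v\in U$. By maximality it equals $\mu$.

Choose $s$ with $\Phi(s)$ maximal under inclusion. The $\mu$-class of $s$
is then
\[ T=\{t\in R\mid e(f(t))=u \mbox{ for all } f\in\Phi(s)\}. \]
Each equation $e(f(t))=u$ is a conjunction of conditions on single
coordinates of $t$. Therefore $T=R\cap(\pi_1(T)\times\cdots\times\pi_n(T))$.
Since $T$ is a congruence class, it is a subalgebra, and each $\pi_i(T)$ is
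definable. Since $\mu$ is proper and contains $\theta$, the set $T$ is a
fence.
\end{proof}

\begin{theorem}\label{fenceTh}
Suppose $\Gamma$ does not simulate SAT. Under the 1-flip neighbourhood, a
non-empty definable relation is an island if and only if it has no fence.
\end{theorem}
\begin{proof}
If the relation is not an island, Lemmas~\ref{cases} and~\ref{unary} give a
fence in each of the three cases.
\end{proof}

The hypotheses of Theorems~\ref{local} and~\ref{fenceTh} cannot be
weakened.

\begin{proposition}\label{sharp}
Use the 1-flip neighbourhood. If $\Gamma$ simulates Horn-SAT, some
definable relation has connected move graphs and is not an island. If
$\Gamma$ simulates SAT, some definable relation has no fence and is not an
island.
\end{proposition}
\begin{proof}
For the first claim take the lift of (\ref{hornex}). For the second take
the lift of the set of vectors in $\{0,1\}^4$ that do not have exactly two
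1s. It has two components, and each of them projects onto $B$ in every
coordinate. A product of sets that contains one component therefore
contains the other.
\end{proof}

Larger neighbourhoods bring a new obstruction. Consider the Boolean
equations
\begin{equation}\label{parity}
x_1+x_2\equiv x_3+x_4\equiv x_5+x_6 \pmod 2
\end{equation}
under the 2-flip neighbourhood. Changing the common sum takes three flips,
and there is one component for each value of the sum. Both components
project onto $\{0,1\}$ in every coordinate, so there is no fence. The next
section gives a test that detects all remaining obstructions when $\Gamma$
does not simulate SAT.

\section{A Sweep Algorithm}\label{sweep}

Until Corollary~\ref{upper} we assume that $\Gamma$ does not simulate SAT,
that $R$ is a non-empty definable relation, and that the neighbourhood
$V_1,\ldots,V_m$ is arbitrary.

A {\em sweep} is a sequence of $2m$ moves in $R$ that use the blocks in the
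order $V_1,\ldots,V_m,V_m,\ldots,V_1$. Any of these moves may change
nothing. Write $s\sim t$ if some sweep leads from $s$ to $t$. The relation
$\sim$ is definable, reflexive and symmetric. It contains every move and is
contained in $\theta$. Call $X\subseteq R$ {\em sweep-connected} if the
graph that $\sim$ induces on $X$ is connected. The intermediate states of a
sweep need not lie in $X$. Clearly $R$ is an island if and only if it is
sweep-connected.

\begin{figure}
\begin{center}
\parbox{0.9\textwidth}{
{\bf procedure} \textsf{sweepTest}($R$)
\begin{algorithmic}
\STATE $X_0\leftarrow R$;
\FOR{$i=1,\ldots,n$}
  \STATE pick a minimal absorbing subalgebra $S_i$ of $\pi_i(X_{i-1})$;
  \STATE pick any $c_i\in S_i$;
  \STATE $X_i\leftarrow$ the set of $s\in X_{i-1}$ such that $s_i=c_i$ and,
  for each $a\in S_i$, some $t\sim s$ has
  $(t_1,\ldots,t_i)=(c_1,\ldots,c_{i-1},a)$;
  \STATE {\bf if} $X_i=\emptyset$ {\bf then} reject;
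\ENDFOR
\STATE accept;
\end{algorithmic}}
\end{center}
\caption{The \textsf{sweepTest} algorithm}\label{alg}
\end{figure}

The algorithm in Figure~\ref{alg} fixes the variables one at a time. At
step $i$ it keeps a solution only if a single sweep can give $x_i$ any
value of $S_i$ while restoring the earlier variables. Our statements hold
however the choices are made. Reducing domains by absorption is a technique
from CSP algorithms such as that of Zhuk~\cite{Zhuk}. The next two lemmas
are standard arguments from~\cite{BK}, included for completeness.

\begin{lemma}\label{conn}
Let $Y$ be a sweep-connected subalgebra of $R$. If $X\ab Y$, then $X$ is
sweep-connected.
\end{lemma}
\begin{proof}
Let $f$ witness the absorption, and let $s,t\in X$. As $y$ runs along a
$\sim$-walk from $s$ to $t$ in $Y$, the element
$f(t,\ldots,t,y,s,\ldots,s)$ runs along a $\sim$-walk in $X$. Doing this
for each argument position in turn leads from $f(s,\ldots,s)=s$ to
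$f(t,\ldots,t)=t$.
\end{proof}

\begin{lemma}\label{centre}
Let $S$ be absorption-free, and let $T$ be a subalgebra of $Y\times S$ that
projects onto $Y$. If $Z=\{y\in Y\mid \{y\}\times S\subseteq T\}$ is
non-empty, then $Z\ab Y$.
\end{lemma}
\begin{proof}
The set $Z$ is a subalgebra because singletons of $S$ are subalgebras. Take
$f$ from Fact~\ref{abs}(b). Let $y^1,\ldots,y^k\in Y$ all lie in $Z$,
except possibly $y^j$, and choose $a$ with $(y^j,a)\in T$. For any $b\in S$
there are $a_1,\ldots,a_k\in S$ with $a_j=a$ and $f(a_1,\ldots,a_k)=b$.
Every pair $(y^l,a_l)$ is in $T$, so $(f(y^1,\ldots,y^k),b)\in T$. Thus
$f(y^1,\ldots,y^k)\in Z$.
\end{proof}

Let $R_i$ be the set of $s\in R$ that begin with $c_1,\ldots,c_i$, so that
$R_0=R$ and $X_i\subseteq R_i$. To analyse step $i$ we use the sets
\begin{align*}
W&=\{t\in R_{i-1}\mid t_i\in S_i\},\\
Y&=\{s\in X_{i-1}\mid s_i\in S_i\},\\
N(s)&=\{t\in W\mid s\sim t\}\quad\mbox{for } s\in Y,\\
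Z&=\{s\in Y\mid \pi_i(N(s))=S_i\}.
\end{align*}
All of them are definable. We have $Y\subseteq W$, $\pi_i(Y)=S_i$,
$s\in N(s)$ and $X_i=Z\cap R_i$. Also $Y\ab X_{i-1}$, since $Y$ is the
preimage of $S_i$.

\begin{lemma}\label{inv}
Suppose the algorithm reaches step $i$. Then $X_{i-1}\ab R_{i-1}$. If
$Z\neq\emptyset$, then $Z\ab Y$ and $Z\ab R_{i-1}$.
\end{lemma}
\begin{proof}
We use induction on $i$. The first claim is trivial for $i=1$. Assume it
for $i$, and suppose $Z\neq\emptyset$. Lemma~\ref{centre}, applied to
$T=\{(s,t_i)\mid s\in Y,\ t\in N(s)\}$, gives $Z\ab Y$. So
$Z\ab Y\ab X_{i-1}\ab R_{i-1}$. If the algorithm goes on to step $i+1$,
then $X_i=Z\cap R_i$ is non-empty, and so it absorbs $R_i$.
\end{proof}

Fixing a variable can break an island into pieces. The purpose of the extra
condition in the definition of $X_i$ is to keep $X_i$ sweep-connected.

\begin{lemma}\label{complete}
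If $R$ is an island, then \textsf{sweepTest} accepts.
\end{lemma}
\begin{proof}
We show by induction that $X_i$ is non-empty and sweep-connected. This
holds for $X_0$. Assume it for $X_{i-1}$.

Let $K$ be a minimal absorbing subalgebra of $Y$. By Lemma~\ref{conn}, both
$Y$ and $K$ are sweep-connected. Since $\sim$ is reflexive, its restriction
to $K$ is also connected as a bipartite graph. Fact~\ref{abs}(a) now shows
that
\begin{equation}\label{clique}
s\sim t \quad\mbox{for all } s,t\in K.
\end{equation}
Moreover, $\pi_i(K)$ absorbs $\pi_i(Y)=S_i$, which is absorption-free, so
$\pi_i(K)=S_i$. It follows that $K\subseteq Z$ and that
$K\cap X_i\neq\emptyset$. By Lemmas~\ref{inv} and~\ref{conn}, $Z$ is
sweep-connected.

Put $K_0=K$ and
\[ K_{r+1}=\{s\in Z\mid s\sim t\mbox{ for some }t\in K_r\}. \]
These subalgebras increase with $r$, and their union is $Z$. Let $f$
witness $K\ab Y$. We claim that $f$ witnesses $K_r\ab Z$ for every $r$.
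This is clear for $r=0$. Suppose $s^1,\ldots,s^k\in Z$ all lie in
$K_{r+1}$, except possibly $s^j$. For $l\neq j$ choose $t^l\in K_r$ with
$s^l\sim t^l$, and put $t^j=s^j$. Then
$f(s^1,\ldots,s^k)\sim f(t^1,\ldots,t^k)\in K_r$, which proves the claim.
By Lemma~\ref{inv} we get $K_r\ab R_{i-1}$.

Now let $s\in X_i\cap K_{r+1}$. Since $K_r\subseteq W$, the set
$N(s)\cap K_r$ is non-empty, and so it absorbs $N(s)$. Its $i$th projection
absorbs $\pi_i(N(s))=S_i$, and therefore equals $S_i$. In particular, some
$t\in K_r$ has $s\sim t$ and $t_i=c_i$. This $t$ lies in $Z\cap R_i=X_i$.

Repeating the argument joins every element of $X_i$ to $K\cap X_i$ by a
$\sim$-walk inside $X_i$. By (\ref{clique}), $X_i$ is sweep-connected.
\end{proof}

\begin{lemma}\label{sound}
If \textsf{sweepTest} accepts, then there is no proper congruence
$\mu\supseteq\theta$ for which $R/\mu$ is absorption-free.
\end{lemma}
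\begin{proof}
Let $\mu\supseteq\theta$ be a congruence with $M=R/\mu$ absorption-free,
and let $h:R\to M$ be the quotient map. As the algorithm accepts, the state
$c=(c_1,\ldots,c_n)$ lies in every $X_i$. We show by induction that
$h(R_i)=M$. Since $R_n=\{c\}$, this gives $|M|=1$.

Assume $h(R_{i-1})=M$. By Lemma~\ref{inv},
$S_i\ab\pi_i(X_{i-1})\ab\pi_i(R_{i-1})$. Hence $W\ab R_{i-1}$, so
$h(W)\ab M$ and $h(W)=M$. Consider the subalgebra
\[ T=\{(t_i,h(t))\mid t\in W\} \]
of $S_i\times M$. It projects onto $M$. Since $c\in X_i$, for each
$a\in S_i$ there is $t\in W$ with $t_i=a$ and $t\sim c$. For this $t$ we
have $h(t)=h(c)$. Thus $S_i\times\{h(c)\}\subseteq T$, and $T$ is connected
as a bipartite graph. By Fact~\ref{abs}(a), $T=S_i\times M$. Taking the
pairs with first entry $c_i$ gives $h(R_i)=M$.
\end{proof}

For example, the algorithm rejects (\ref{parity}) at step~2. No sweep can
change $x_2$ and restore $x_1$.

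\begin{theorem}\label{general}
Suppose $\Gamma$ does not simulate SAT. Under any neighbourhood, a
non-empty definable relation is an island if and only if it has no fence
and \textsf{sweepTest} accepts. If $\Gamma$ does not simulate Horn-SAT, the
relation is an island if and only if all its move graphs are connected and
\textsf{sweepTest} accepts.
\end{theorem}
\begin{proof}
An island has connected move graphs and no fence, and is accepted by
Lemma~\ref{complete}. Conversely, suppose the algorithm accepts a relation
that is not an island. Apply Fact~\ref{tct} to a maximal proper congruence
containing $\theta$. Lemma~\ref{sound} excludes case~(A). In cases~(B)
and~(C), Lemmas~\ref{cases} and~\ref{unary} give a fence. If $\Gamma$ does
not simulate Horn-SAT, then case~(B) holds and some move graph is
disconnected.
\end{proof}

\begin{corollary}\label{upper}
$\Isl(\Gamma)$ is in {\rm PSPACE}. It is in {\rm coNP} if $\Gamma$ does not
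simulate SAT, and in {\rm P} if $\Gamma$ does not simulate Horn-SAT.
\end{corollary}
\begin{proof}
A sequence of moves can be guessed step by step in polynomial space. The
first claim follows from Savitch's theorem by trying all pairs of
solutions.

Suppose $\Gamma$ does not simulate SAT. By Fact~\ref{csp} we can decide
satisfiability in polynomial time. Equalities are removed by identifying
variables. An unsatisfiable input $C$ is an island, so let $R=sol(C)$ be
non-empty.
\begin{itemize}
\item A move in a given block is described by two copies of $C$ that share
their variables outside the block. Adding constants, we can compute every
move graph.
\item A sweep is described in the same way by $2m+1$ copies of $C$. The set
$X_i$ is defined by one copy of $C$, at most $i|D|$ sweeps and some
constants. This definition has polynomial size, because all sweeps run in
$R$ itself. So we can compute $\pi_i(X_{i-1})$ and test whether $X_i$ is
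empty. The choice of $S_i$ is read from a fixed table with one entry for
each subalgebra of $D$. Hence \textsf{sweepTest} takes polynomial time.
\item Fix a definition of each definable subset of $D$. Given such subsets
$D_1,\ldots,D_n$, we can test whether they determine a fence. We check that
some solution lies in their product and that $\pi_i(R)\not\subseteq D_i$
for some $i$. We also check, for each block, each $i$ and each
$a\notin D_i$, that no move $s\Rightarrow t$ has $s$ in the product and
$t_i=a$.
\end{itemize}
By Theorem~\ref{general}, a formula that is not an island is either
rejected by \textsf{sweepTest} or has a fence, which can be guessed. This
gives membership in coNP. If $\Gamma$ does not simulate Horn-SAT, the move
graphs replace the guess.
\end{proof}

Fang et al.\ call an island {\em compositional} if every subset of its
constraints is an island. If $\Gamma$ does not simulate SAT, this property
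is also in coNP, since a bad subset can be guessed as well.

\section{Hard Constraint Types}\label{hard}

We start from two results on Boolean formulas under the 1-flip
neighbourhood. Recognizing islands is PSPACE-hard for 3-CNF
formulas~\cite{GKMP}. For some fixed $k$, it is coNP-hard for Horn formulas
with at most $k$ literals per clause~\cite{MTY}. We may take $k\geq3$. A
standard splitting of variables limits the number of occurrences.

\begin{lemma}\label{occ}
Both problems remain hard when each variable occurs in at most three
clauses.
\end{lemma}
\begin{proof}
Let $x$ have $q$ positive and $r$ negative occurrences in a formula $F$.
Replace these occurrences by $y_1,\ldots,y_q$ and
$\bar{z}_1,\ldots,\bar{z}_r$, using new variables, and add the implications
\[ y_q\to\cdots\to y_1\to x\to z_1\to\cdots\to z_r. \]
Do this for every $x$. The result $F'$ has at most three occurrences of
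each variable, and is Horn if $F$ is. Every solution of $F'$ restricts to a
solution of $F$, and moves restrict to moves.

Call a solution of $F'$ {\em uniform} if it is constant on each chain. Each
solution of $F$ has exactly one uniform extension. Any solution of $F'$ can
be made uniform by single flips. If $x=1$ we set $y_1,y_2,\ldots$ to 1 in
turn, and if $x=0$ we set $z_1,z_2,\ldots$ to 0 in turn.

Finally, suppose two solutions of $F$ differ only in $x$. Every clause that
mentions $x$ then has a true literal on another variable. So we can pass
between their uniform extensions by flipping the chain of $x$ from one end
to the other. Hence $F$ and $F'$ have the same number of components.
\end{proof}

A definition of a lifted clause has auxiliary variables, which may have to
change whenever a main variable does. A move must be large enough to allow
this, yet too small to change two Boolean variables at once. We arrange
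both by making each Boolean flip cost more than half of a move.

\begin{theorem}\label{lower}
If $\Gamma$ simulates Horn-SAT, then $\Isl_d(\Gamma)$ is {\rm coNP}-hard
for all sufficiently large $d$. If $\Gamma$ simulates SAT, then
$\Isl_d(\Gamma)$ is {\rm PSPACE}-hard for all sufficiently large $d$, and
{\rm coNP}-hard for all $d\geq1$.
\end{theorem}
\begin{proof}
Fix $B$ and $\beta$ as in the simulation. For each simulated clause with at
most $k$ literals, fix a definition of its lift, and call it a
{\em gadget}. We may assume that gadgets contain no equalities. An equality
that involves a quantified variable is removed by substitution. An equality
between two different free variables cannot occur, because any two
variables of a clause differ in some satisfying assignment. Let $g$ bound
the number of quantified variables in a gadget. Each use of a gadget
receives fresh copies of these as {\em auxiliary} variables. Let
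$d\geq10g+2$.

A {\em wire} of length $\ell\geq2$ has main variables $z_1,\ldots,z_\ell$,
with gadgets for $z_j\to z_{j+1}$ and $z_{j+1}\to z_j$ for each $j<\ell$.
In a solution, all main variables have the same image under $\beta$, which
we call the {\em value} of the wire. Let $w(\ell)$ be the least Hamming
distance between a solution of value 0 and a solution of value 1, counting
auxiliary variables. Then
\[ w(\ell)\geq\ell,\qquad w(2)\leq2g+2,\qquad w(\ell+1)\leq w(\ell)+2g+1. \]
The last inequality holds because every solution extends to the longer
wire. By the first two, there is a largest $\ell$ with $w(\ell)\leq d-3g$.
For this $\ell$,
\begin{equation}\label{cost}
d/2<d-5g\leq w(\ell)\leq d-3g.
\end{equation}

Let $F$ be a formula as in Lemma~\ref{occ}. Build a formula $C$ with one
wire of length $\ell$ for each variable of $F$. For each clause of $F$,
place its gadget on the first main variables of the corresponding wires.
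Reading off the values of the wires maps $sol(C)$ onto $sol(F)$. Under the
$d$-flip neighbourhood on $C$, this map has three properties.
\begin{itemize}
\item Solutions with the same image are connected. We change the main
variables one at a time. Each lies in at most five gadgets, so the change
and the repair of these gadgets involve at most $5g+1\leq d$ variables. We
then adjust the auxiliary variables one gadget at a time.
\item A move changes the value of at most one wire, since $2w(\ell)>d$.
\item Every flip between solutions of $F$ is the image of a move. On the
affected wire take two solutions at distance $w(\ell)$, and on each other
wire take one fixed solution of the right value. At most three clause
gadgets need different auxiliary values. The total distance is at most
$w(\ell)+3g\leq d$ by (\ref{cost}).
\end{itemize}
So $C$ is an island under $d$-flips if and only if $F$ is an island under
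single flips. Since $\ell$ is a constant, the reduction takes polynomial
time. This proves both claims about large $d$.

For the last claim let $d\geq1$. Apply the construction, with
$\max(d,10g+2)$ in place of $d$, to $(x\to y)\wedge(y\to x)$. This gives a
fixed formula $J$ that is not an island under $d$-flips. Given a 3-CNF
formula $F$, replace its clauses by gadgets and conjoin $J$ on separate
variables. If $F$ is unsatisfiable, the result has no solution and is an
island. Otherwise its solutions project onto $sol(J)$ and moves project to
moves, so it is not an island.
\end{proof}

If the lifts of the simulated clauses with at most $k$ literals belong to
$\Gamma$ itself, then no gadgets or wires are needed. We simply lift the
whole formula, which preserves its 1-flip components. Adding definable
relations does not change what $\Gamma$ simulates. So every $\Gamma$ has a
finite extension by definable relations for which the classification of
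Theorem~\ref{main} holds at $d=1$. Table~\ref{summary} collects the
results.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
$\Gamma$ simulates & island test for $d=1$ & every $d\geq1$ & $d\geq d_0$\\
\hline
neither & move graphs connected & in P & in P\\ \hline
Horn-SAT only & no fence & in coNP & coNP-complete\\ \hline
SAT & neither test suffices & coNP-hard & PSPACE-complete\\ \hline
\end{tabular}
\end{center}
\caption{Islands for constraint types with constants. The second column
concerns definable relations.}\label{summary}
\end{table}

The restriction to large $d$ cannot simply be dropped. Let $\Gamma$ consist
of the Boolean constants and the relation ``exactly one of three''. It
simulates SAT, but no constrained variable can ever be flipped alone, and
$\Isl_1(\Gamma)$ is coNP-complete~\cite{GKMP}. Small moves thus depend on
how the constraint types are presented, and not only on what they define.
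We have not determined the exact complexity for $d<d_0$ in the last two
rows of the table.

\begin{thebibliography}{99}
\small

\bibitem{BK} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms,
and the constraint satisfaction problem. {\em Logical Methods in Computer
Science} 8(1), 2012.

\bibitem{BKS} L.~Barto, M.~Kozik and D.~Stanovsk\'y. Mal'tsev conditions,
lack of absorption, and solvability. {\em Algebra Universalis} 74, 2015.

\bibitem{BKKR} V.~G.~Bodnarchuk, L.~A.~Kaluzhnin, V.~N.~Kotov and
B.~A.~Romov. Galois theory for Post algebras I, II. {\em Cybernetics} 5,
1969.

\bibitem{BBDL} R.~Brice\~no, A.~Bulatov, V.~Dalmau and B.~Larose.
Dismantlability, connectedness, and mixing in relational structures.
{\em Journal of Combinatorial Theory, Series B} 147, 2021.

\bibitem{Bul} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In
{\em Proceedings of FOCS}, 2017.

\bibitem{CHJ} L.~Cereceda, J.~van den Heuvel and M.~Johnson. Mixing
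3-colourings in bipartite graphs. {\em European Journal of Combinatorics}
30, 2009.

\bibitem{FKLS} H.~Fang, Y.~Kilani, J.~H.~M.~Lee and P.~J.~Stuckey. Islands
for SAT. arXiv:cs/0607071, 2006.

\bibitem{Geiger} D.~Geiger. Closed systems of functions and predicates.
{\em Pacific Journal of Mathematics} 27, 1968.

\bibitem{GKMP} P.~Gopalan, P.~G.~Kolaitis, E.~Maneva and
C.~H.~Papadimitriou. The connectivity of Boolean satisfiability:
computational and structural dichotomies. {\em SIAM Journal on Computing}
38(6), 2009.

\bibitem{HM} D.~Hobby and R.~McKenzie. {\em The Structure of Finite
Algebras}. Contemporary Mathematics 76, American Mathematical Society,
1988.

\bibitem{KLS} H.~Kim, J.-B.~Lee and M.~Siggers. Mixing is hard for
triangle-free reflexive graphs. arXiv:2207.03632.

\bibitem{Kim} K.~Kimura. Towards an algebraic approach to the
reconfiguration CSP. arXiv:2511.22914.

\bibitem{KS} K.~Kimura and A.~Suzuki. Trichotomy for the reconfiguration
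problem of integer linear systems. {\em Theoretical Computer Science} 856,
2021.

\bibitem{LT} B.~Larose and P.~Tesson. Universal algebra and hardness
results for constraint satisfaction problems. {\em Theoretical Computer
Science} 410, 2009.

\bibitem{MTY} K.~Makino, S.~Tamaki and M.~Yamamoto. On the Boolean
connectivity problem for Horn relations. {\em Discrete Applied Mathematics}
158, 2010.

\bibitem{Sch1} K.~W.~Schwerdtfeger. A computational trichotomy for
connectivity of Boolean satisfiability. arXiv:1312.4524.

\bibitem{Sch2} K.~W.~Schwerdtfeger. The connectivity of Boolean
satisfiability: dichotomies for formulas and circuits. arXiv:1312.6679.

\bibitem{Sz} \'A.~Szendrei. A survey on strictly simple algebras and
minimal varieties. In {\em Universal Algebra and Quasigroup Theory},
Heldermann, 1992.

\bibitem{Val} M.~Valeriote. A subalgebra intersection property for
congruence distributive varieties. {\em Canadian Journal of Mathematics}
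61(2), 2009.

\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture.
{\em Journal of the ACM} 67(5), 2020.

\end{thebibliography}

\end{document}
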